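\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cond}{\stackrel{d}{\longrightarrow}}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\var}{{\rm Var}}
\newcommand{\A}{{\cal A}}

\title{A short proof of a corrected Central Limit Theorem \\
for non-overlapping return times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cut an IID sequence over a finite alphabet into blocks of length $\ell$. Johnson stated a Central Limit Theorem for the sum of the logarithms of the return times of the first $k$ blocks. We give a short proof by placing the blocks at the points of a Poisson process, where the rescaled return times are exactly independent. We need only $k\to\infty$ and $kq_{\max}^{\ell}\to0$, where $q_{\max}$ is the largest probability of a symbol; this is weaker than the original hypothesis. The proof also shows that the original normalisation is right only for equidistributed symbols, and gives the correct one for the others.
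\end{abstract}

\section{Introduction and main theorem}

\subsection{Statement of problem}

Let $Z_1,Z_2,\ldots$ be independent and identically distributed (IID) with law $q$ on a finite alphabet $\A$, from which symbols of probability zero have been removed. Put $q_{\max}=\max_a q(a)$. Logarithms are natural, but the entropy $H$ is in bits, so that
$$ \ep\,(-\log q(Z_1))=H\log 2, \qquad\mbox{and we write}\qquad
\sigma^2=\var(\log q(Z_1)).$$
Thus $\sigma^2=0$ exactly when the symbols are equidistributed. The blocks $X_j=(Z_{(j-1)\ell+1},\ldots,Z_{j\ell})$ are IID, with law $p(x)=q(x_1)\cdots q(x_\ell)\le q_{\max}^\ell$.

\begin{definition}[Non-overlapping return time]
The return time of block $j$ is the almost surely finite random variable
$$S_j=\min\{t\ge1: X_{j+t}=X_j\}.$$
\end{definition}

The main theorem of Johnson \cite[Theorem 1.2]{johnson} asserts that if $\ell\to\infty$ and $k=k(\ell)\to\infty$ with $k^{3/2}\ell q_{\max}^\ell\to0$, then
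\begin{equation}\label{eq:johnson}
J_\ell:=\frac{\sum_{j=1}^k(\log S_j-\ell H\log2+\gamma)}{\sqrt{k\pi^2/6}}\cond N(0,1),
\end{equation}
where $\gamma$ is Euler's constant. This assertion needs a correction: \emph{it is false whenever $\sigma^2>0$} (Proposition \ref{prop:iff}). One can repair it by changing either the centring or the variance. We prove both versions, for every source that Johnson's theorem covers and under a weaker condition on $k$.

\begin{theorem}\label{thm:main}
Let $(Z_i)$ be an IID finite alphabet process with $q_{\max}<1$. Suppose that $k=k(\ell)\to\infty$ and $kq_{\max}^\ell\to0$ as $\ell\to\infty$. Then
\begin{equation}\label{eq:random}
\frac{\sum_{j=1}^k(\log S_j+\log p(X_j)+\gamma)}{\sqrt{k\pi^2/6}}\cond N(0,1)
\end{equation}
and
\begin{equation}\label{eq:fixed}
\frac{\sum_{j=1}^k(\log S_j-\ell H\log2+\gamma)}{\sqrt{k(\pi^2/6+\ell\sigma^2)}}\cond N(0,1).
\end{equation}
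\end{theorem}

\begin{remark}
For equidistributed symbols, (\ref{eq:random}) and (\ref{eq:fixed}) both coincide with (\ref{eq:johnson}). Theorem \ref{thm:main} therefore also contains Proposition 3.5 of \cite{johnson}, which treats that case separately under the condition $k\ell|\A|^{-\ell}\to0$.
\end{remark}

The obstacle to a proof is that the $S_j$ are dependent. In Section \ref{sec:proof} we remove the dependence by passing to continuous time, and bound the cost of doing so with H\"older's inequality. The Central Limit Theorem for IID variables then applies. In Section \ref{sec:equi} we return to (\ref{eq:johnson}).

\subsection{Other related work}

\begin{enumerate}
\item {\bf A single return time.} Maurer \cite{maurer} introduced the average of the logarithms of these times as a test of randomness. Abadi and Galves \cite{abadi} studied the mean and variance of $\log S_1$ for $\psi$-mixing processes. They showed that $\var(\log S_1)-\var(\log p(X_1))$ tends to a constant, which already points to the term $\ell\sigma^2$ in (\ref{eq:fixed}).

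\item {\bf Sums of return times.} The closest work is \cite{johnson}. It replaces the $S_j$ by auxiliary variables to avoid `early matches' among the first $k$ blocks, and estimates their logarithmic moments by Euler--Maclaurin summation. It then compares characteristic functions, using bounds on conditional probabilities and a covariance identity, or negative association in the equidistributed case. None of these steps is needed here. Hikima, Iwasaki and Umeno \cite{hikima} prove asymptotic normality in a different regime, with $\ell$ fixed and $k\to\infty$, by truncating to finitely dependent sequences.

\item {\bf Poisson embedding.} Making independent draws at the times of a Poisson process is a classical device for urn problems; see Holst \cite{holst}. The fact behind Lemma \ref{lem:indep} is also familiar in simulation. The next reaction method of Gibson and Bruck \cite{gibson} (see also Anderson \cite{anderson}) runs a family of Poisson clocks by drawing one fresh exponential variable each time a clock rings. Our contribution is to apply these ideas to sums of logarithms of return times.
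\end{enumerate}

\subsection{Applications}

Under the hypotheses of Theorem \ref{thm:main}, Equation (\ref{eq:fixed}) says that the entropy estimator
$$\widehat H=\frac{1}{k\ell\log2}\sum_{j=1}^k(\log S_j+\gamma)$$
is asymptotically normal about $H$, with standard error $\sqrt{\pi^2/6+\ell\sigma^2}\big/(\ell\sqrt k\log2)$. In particular it is consistent. The randomness tests proposed in \cite{johnson} take equidistribution as their null hypothesis, so the correction does not change their limiting null distribution.

\section{Proof of Main Theorem}\label{sec:proof}

\subsection{Exact independence}

Let $0=\tau_0<\tau_1<\tau_2<\cdots$ have IID standard exponential increments, independent of $(Z_i)$. For $j\ge1$, give the point $\tau_j$ the label $X_j$. We use the colouring theorem \cite[Section 5.1]{kingman}: if the points of a rate one Poisson process receive IID labels with law $p$, then the points with label $y$ form a Poisson process of rate $p(y)$, and these processes are independent for different $y$. Set
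$$T_j=\tau_{j+S_j}-\tau_j,\qquad W_j=p(X_j)\,T_j,$$
so that $T_j$ is the time from $\tau_j$ to the next point with the same label.

\begin{lemma}\label{lem:indep}
For every $\ell$, the variables $W_1,W_2,\ldots$ are IID standard exponential.
\end{lemma}

\begin{proof}
Fix $j$, condition on the past $(\tau_i,X_i)_{i\le j}$, and write $x=X_j$. The pairs $(\tau_i-\tau_{i-1},X_i)$ are IID, so the labelled points after $\tau_j$, with time measured from $\tau_j$, form a fresh copy of the whole process. They split by label into independent Poisson processes $\Pi_y$ of rates $p(y)$. Hence $W_j=p(x)\min\Pi_x$ is standard exponential, even given the past and all the $\Pi_y$ with $y\ne x$.

This information determines $W_i$ for every $i<j$. Indeed, if $X_i$ occurs among $X_{i+1},\ldots,X_j$, then $T_i$ is known from the past. If it does not, then $X_i\neq x$ and $T_i=\tau_j-\tau_i+\min\Pi_{X_i}$. So $W_j$ is standard exponential and independent of $(W_1,\ldots,W_{j-1})$.
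\end{proof}

\subsection{Returning to discrete time}

\begin{lemma}\label{lem:error}
For every $\ell$ and $j$, we have $\ep|\log T_j-\log S_j|\le4q_{\max}^{\ell/2}$.
\end{lemma}

\begin{proof}
We drop the index $j$. The $\tau_i$ are independent of the blocks, so given $S=n$, the variable $T$ is a sum of $n$ independent standard exponentials. Such a sum has mean $n$ and fourth central moment $3n^2+6n\le9n^2$. Also $T\ge W/q_{\max}^{\ell}$, and $\ep W^{-2/3}=\Gamma(1/3)<3$ by Lemma \ref{lem:indep}. Taking $u=\frac12\log(T/S)$ in $|u|\le|\sinh u|$, and then using H\"older's inequality, we obtain
$$\ep\left|\log\frac TS\right|\le\ep\frac{|T-S|}{\sqrt{ST}}
\le\left(\ep\frac{(T-S)^4}{S^2}\right)^{1/4}\left(\ep T^{-2/3}\right)^{3/4}
\le9^{1/4}\,3^{3/4}q_{\max}^{\ell/2}.$$
The constant is $3^{5/4}<4$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
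The numerator of (\ref{eq:random}) is
$$A_\ell=\sum_{j=1}^k(\log W_j+\gamma)+\sum_{j=1}^k(\log S_j-\log T_j).$$
By Lemma \ref{lem:indep}, the first sum has IID terms whose law does not depend on $\ell$. Since $\ep W_j^s=\Gamma(1+s)$, the variable $\log W_j$ has mean $(\log\Gamma)'(1)=-\gamma$ and variance $(\log\Gamma)''(1)=\pi^2/6$. By Lemma \ref{lem:error}, the second sum divided by $\sqrt k$ has $L^1$ norm at most $4(kq_{\max}^\ell)^{1/2}\to0$. The Central Limit Theorem for IID variables and Slutsky's lemma give (\ref{eq:random}).

The numerator of (\ref{eq:fixed}) is $A_\ell+B_\ell$, where
$$B_\ell=\sum_{j=1}^k(-\log p(X_j)-\ell H\log2)=\sum_{i=1}^{k\ell}(-\log q(Z_i)-H\log2).$$
If $\sigma^2=0$, then $B_\ell=0$ and (\ref{eq:fixed}) is (\ref{eq:random}). If $\sigma^2>0$, then $B_\ell/\sqrt{k\ell\sigma^2}\cond N(0,1)$, again by the Central Limit Theorem for IID variables, while $A_\ell/\sqrt{k\ell}\to0$ in probability by (\ref{eq:random}). Since $\pi^2/6+\ell\sigma^2\sim\ell\sigma^2$, Equation (\ref{eq:fixed}) follows.
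\end{proof}

\section{Equidistribution and the original normalisation}\label{sec:equi}

\begin{proposition}\label{prop:iff}
Under the hypotheses of Theorem \ref{thm:main}, Equation (\ref{eq:johnson}) holds if the symbols are equidistributed. Otherwise $\pr(|J_\ell|\le M)\to0$ for every fixed $M$, so that $J_\ell$ has no limit in distribution.
\end{proposition}

\begin{proof}
The statistic $J_\ell$ is the left side of (\ref{eq:fixed}) multiplied by $\sqrt{1+6\ell\sigma^2/\pi^2}$. This factor equals $1$ for equidistributed symbols and tends to infinity otherwise. The normal law has no atom at zero, so the result follows.
\end{proof}

For example, binary symbols with $\pr(Z_1=0)=3/4$ and $k=\ell$ satisfy the hypotheses of \cite[Theorem 1.2]{johnson} but not its conclusion. The term $B_\ell$ is lost just after Equation (11) of \cite{johnson}, where the Law of Large Numbers is used to replace a random centring by a deterministic one. That replacement needs an error of smaller order than $\sqrt k$, whereas $B_\ell$ has standard deviation $\sigma\sqrt{k\ell}$.

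\end{document}
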